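\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Hypothesis Transfer Learning via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main result of Du, Koushik, Singh and P\'oczos on Hypothesis
Transfer Learning (HTL): the excess risk rates of Kernel Smoothing and Kernel
Ridge Regression when two domains are linked by a transformation function. The
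original proof combines algorithmic stability with imported concentration
theorems. We give a short, self-contained proof that computes only first and
second moments. Its main step bounds an empirical covariance operator from below
by multiplying a fixed number of independent projections. For ridge regression
the conclusion is also stronger: the source error is no longer multiplied by a
power of the target sample size.
\end{abstract}

\section{Introduction}

Transfer learning is used when labels are scarce for the task of interest and
plentiful for a related one. Suppose, for example, that the response curve of a
new instrument is that of a well-studied instrument plus a slowly varying drift.
The curve may be rough, but the new measurements only have to determine the
drift.

\citet{du} turned this observation into a general two-stage algorithm. Their main
result (Theorems 2 and 3 there) says that, given enough source data, the target
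function is learned at the rate of an \emph{auxiliary function}, which is the
drift in our example. Their proof compares the second stage with an ideal one
that knows the source function, bounds the difference by stability in the
supremum norm, and quotes rates for the individual estimators. The deepest input
is the oracle inequality of \citet{shs} for Kernel Ridge Regression (KRR), which
comes from empirical process theory.

In this paper we prove both theorems from first principles. There are two
simplifications. First, once the source sample is fixed, the second stage is an
ordinary regression problem with slightly wrong labels. So one risk bound for KRR
serves both stages, and no stability estimate for KRR is needed. Second, that
risk bound has a short direct proof. We cut the sample into a constant number of
blocks. A variance computation shows that each block sees most directions well,
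and Pythagoras' theorem then shows that together they are very likely to see all
of them. We use no covering numbers of function classes, no exponential
inequalities and no eigenvalue asymptotics.

Section~\ref{sec:pre} fixes notation and compares the known proofs.
Section~\ref{sec:hypo} recalls the algorithm, and Section~\ref{sec:main} states
the results. Complete proofs are in Appendix~\ref{sec:proofs}.
Appendix~\ref{sec:density} explains how a density hypothesis in the original
theorem for Kernel Smoothing (KS) must be understood.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}
We observe two independent i.i.d.\ samples $\cT^{so}$ and $\cT^{ta}$, of sizes
$n_{so}$ and $n_{ta}$, of pairs $(X,Y)\in\mathbb R^d\times\mathbb R$ with
$|X|\le\triangle_X$ and $|Y|\le\triangle_Y$. The input laws are $P^{so},P^{ta}$,
and the regression functions $\E[Y\mid X=x]$ are $f^{so},f^{ta}$. We write
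$\norm{\cdot}_2$ for the norm of $L_2(P^{ta})$ and $\ball(x,t)$ for a closed
Euclidean ball. The target risk $R(f)=\E(f(X^{ta})-Y^{ta})^2$ satisfies
$R(f)-R(f^{ta})=\norm{f-f^{ta}}_2^2$. Constants in $O(\cdot)$ depend only on the
constants in the hypotheses.

\subsection{Kernel Smoothing}
A function $f$ is $(\Lambda,\alpha)$ H\"older if
$|f(x)-f(x')|\le\Lambda|x-x'|^\alpha$ for all $x,x'$. Let $K\ge0$ be nonincreasing
on $[0,\infty)$ and zero on $(1,\infty)$, with $K(1/2)>0$. With bandwidth $h$, the
KS estimate is
\[
 \sum_{i=1}^n\omega_i(x)Y_i,\qquad
 \omega_i(x)=\frac{K(|x-X_i|/h)}{\sum_jK(|x-X_j|/h)},\qquad 0/0=0 .
\]

\subsection{Kernel Ridge Regression}
Let $\cH$ be a separable reproducing kernel Hilbert space whose kernel is
measurable and at most $k$ on the diagonal, so that
$g(x)^2\le k\norm g_\cH^2$. The KRR estimate with parameter $\lambda>0$ minimizes
$\frac1n\sum_i(Y_i-g(X_i))^2+\lambda\norm g_\cH^2$ over $g\in\cH$. The approximation
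error of a function $f$ is
\[
 A_f(\lambda)=\inf_{g\in\cH}\bigl(\norm{g-f}_2^2+\lambda\norm g_\cH^2\bigr).
\]

\subsection{Related work}
The framework of \citet{du} extends the analyses of \citet{ko} and \citet{wang}.
Later, \citet{lr24,lr25} obtained bounds of the form ``source rate plus auxiliary
rate'', optimal up to logarithms, for Gaussian kernels and Sobolev classes. The
additive form of our bound is therefore not new in itself. Conditioning on an
independent first stage is also standard in regression with estimated outcomes;
see \citet{kennedy}.

There are three main routes to the KRR rate. \citet{shs} use empirical processes
and treat a clipped estimator. The integral operator method \citep{sz,cdv} was
brought to the generality needed here by \citet{fs}, using Bernstein inequalities
for operators and for vectors, and a supremum norm bound on the population
solution. The simplest analysis we know is the exchangeability argument of
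\citet{mr}. It is stated for a regression function in $\cH$, and its bound
contains factors $1+k/(n\lambda)$. At the tuning
$\lambda\asymp n^{-1/(\beta+p)}$ of Theorem~\ref{thm:krr}, these diverge when
$\beta+p<1$. Our argument covers all $\beta>0$, without clipping.

We keep the usual error identity of the integral operator method, and replace its
concentration estimates by a variance computation and Lemma~\ref{lem:blocks}. That
lemma is a crude substitute for the matrix Chernoff bound \citep{tropp}. Its proof
borrows two ideas. Contracting an error with fresh randomness at each step
underlies the golfing scheme of \citet{gross} and the randomized Kaczmarz method
\citep{sv}. The inequality for products of projections is Lemma 2 of \citet{sen},
and we repeat its one-line proof. We have not seen these ideas combined to analyze
ridge regression. For KS, we replace the bounds that \citet{du} quote from
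\citet{kg} by the classical counting argument for local averaging
\citep[see][Chapter 5]{gkkw}, in the tradition of \citet{stone}. We claim no
novelty for that argument.

\section{Transformation Functions}\label{sec:hypo}

The definitions in this section are due to \citet{du}. A \emph{transformation
function} is a map $G:\mathbb R^2\to\mathbb R$ that is invertible in its second
argument. It determines the auxiliary function $w_G$ through
\[
 f^{ta}(x)=G\bigl(f^{so}(x),w_G(x)\bigr).
\]
We are also given a map $H_G$ such that
$\E[H_G(f^{so}(X^{ta}),Y^{ta})\mid X^{ta}]=w_G(X^{ta})$.

\smallskip\noindent\textbf{Example: Offset Transfer.}
For $G(a,b)=a+b$ we have $w_G=f^{ta}-f^{so}$ and may take $H_G(a,y)=y-a$.

\subsection{A Meta Algorithm}
Given regression algorithms $\cA_{so}$ and $\cA_{w_G}$, the estimator is built in
three steps.
\begin{enumerate}
\item Compute $\hat f^{so}=\cA_{so}(\cT^{so})$.
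\item Run $\cA_{w_G}$ on the inputs $X_i^{ta}$ with labels
 $W_i=H_G(\hat f^{so}(X_i^{ta}),Y_i^{ta})$, obtaining $\hat w_G$.
\item Return $\hat f^{ta}=G(\hat f^{so},\hat w_G)$.
\end{enumerate}

\section{Excess Risk Analyses}\label{sec:main}

We need the following parts of the standing assumptions of \citet{du}. Without
loss of generality $B\ge\triangle_Y$.

\begin{assumption}\label{as:G}
$G$ is $L$-Lipschitz for the Euclidean norm.
\end{assumption}
\begin{assumption}\label{as:H}
$H_G$ is $L$-Lipschitz in its first argument, and
$|H_G(f^{so}(X^{ta}),Y^{ta})|\le B$.
\end{assumption}

A \emph{perturbed sample} for a function $w$ consists of i.i.d.\ copies of
$(X,W)$, where
\[
 X\sim P^{ta},\qquad W=V+D,\qquad |V|\le B,\qquad \E[V\mid X]=w(X),\qquad
 \E D^2<\infty .
\]
The perturbation $D$ need not be centered, bounded, or independent of $(X,V)$. Our
first statement reduces transfer to regression on such samples.

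\begin{theorem}\label{thm:general}
Suppose that every perturbed sample $\cT$ for $w_G$ of size $n_{ta}$ satisfies
\begin{equation}\label{eq:robust}
 \E\norm{\cA_{w_G}(\cT)-w_G}_2^2\le r+\kappa\,\E D^2 .
\end{equation}
Then, with the expectation taken over both samples,
\[
 \E R(\hat f^{ta})-R(f^{ta})\le
 L^2(1+\kappa L^2)\,\E\norm{\hat f^{so}-f^{so}}_2^2+L^2r .
\]
\end{theorem}

We will show that KS and KRR satisfy \eqref{eq:robust} with their usual rates $r$
and with $\kappa=O(1)$.

\subsection{Kernel Smoothing}

\begin{theorem}\label{thm:ks}
Suppose that $\supp P^{ta}\subseteq\supp P^{so}$ and that the source density is
bounded below in the averaged sense
\begin{equation}\label{eq:density}
 \int\frac{dP^{ta}(x)}{P^{so}(\ball(x,t))}\le C_0(1+t^{-d})\qquad(t>0).
\end{equation}
Let $f^{so}$ and $w_G$ be H\"older with exponents $\alpha_{so}$ and $\alpha_{w_G}$.
Use KS in both stages, with $h_{so}\asymp n_{so}^{-1/(2\alpha_{so}+d)}$ and
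$h_{w_G}\asymp n_{ta}^{-1/(2\alpha_{w_G}+d)}$. Then
\[
 \E R(\hat f^{ta})-R(f^{ta})=
 O\Bigl(n_{so}^{-\frac{2\alpha_{so}}{2\alpha_{so}+d}}
 +n_{ta}^{-\frac{2\alpha_{w_G}}{2\alpha_{w_G}+d}}\Bigr).
\]
\end{theorem}

\citet{du} assume that both densities are bounded below on their supports. What
their variance bound (their Lemma 2) uses is that a small ball of radius $t$
centered in the support has mass at least a constant times $t^d$. This implies
\eqref{eq:density}. Condition \eqref{eq:density} also holds, for supports of any
shape, whenever $dP^{ta}/dP^{so}$ is bounded; see \eqref{eq:cover}. Lower bounds on
the Lebesgue densities alone, on irregular supports, do not suffice: under that
reading the conclusion is false (Appendix~\ref{sec:density}).

\subsection{Kernel Ridge Regression}

\begin{theorem}\label{thm:krr}
Suppose that $P^{so}=P^{ta}$ and that, for some $p\in(0,1)$ and $C\ge1$,
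\begin{equation}\label{eq:interp}
 \norm g_\infty\le C\norm g_\cH^{p}\norm g_2^{1-p}\qquad(g\in\cH).
\end{equation}
Let $A_{f^{so}}(\lambda)\le c\lambda^{\beta_{so}}$ and
$A_{w_G}(\lambda)\le c\lambda^{\beta_{w_G}}$, where $\beta_{so},\beta_{w_G}>0$. Use KRR
in both stages, with $\lambda_{so}\asymp n_{so}^{-1/(\beta_{so}+p)}$ and
$\lambda_{w_G}\asymp n_{ta}^{-1/(\beta_{w_G}+p)}$. Then
\[
 \E R(\hat f^{ta})-R(f^{ta})=
 O\Bigl(n_{so}^{-\frac{\beta_{so}}{\beta_{so}+p}}
 +n_{ta}^{-\frac{\beta_{w_G}}{\beta_{w_G}+p}}\Bigr).
\]
\end{theorem}

The estimator and the tuning are those of \citet[Theorem 3]{du}. Their bound has
the additional factor $n_{ta}^{2/(\beta_{w_G}+p)}\log n_{ta}$ on the first term. They
also assume a decay rate for the eigenvalues of the kernel, which we do not use.

\smallskip\noindent\textbf{Remark.}
The original theorems are phrased ``with probability at least $1-\delta$'' and
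carry a factor $\log(1/\delta)$. The quantity they bound is the same as ours: the
excess risk averaged over both $\cT^{so}$ and $\cT^{ta}$. This is a deterministic
number, so our bounds hold at every confidence level, without that factor.

\section{Conclusion and Future Works}

The HTL rates for KS and KRR follow from second moment computations, and the
source error enters both with a constant coefficient. We have not revisited the
separate result of \citet{du} on choosing $G$ by cross-validation.

Two questions concern the method. First, it uses about $4/\beta$ blocks, so its
constants deteriorate as $\beta\to0$. Can this be avoided as simply? Second, the
concentration proofs for a single KRR fit also give exponential tail bounds for
the unaveraged risk. It would be interesting to obtain those from products of
projections too.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}
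Fix $\cT^{so}$ and put $e=\hat f^{so}-f^{so}$. The pairs $(X_i^{ta},W_i)$ form a
perturbed sample for $w_G$, with $V=H_G(f^{so}(X),Y)$ and $|D|\le L|e(X)|$ by
Assumption~\ref{as:H}. Hence
$\E[\norm{\hat w_G-w_G}_2^2\mid\cT^{so}]\le r+\kappa L^2\norm e_2^2$. By
Assumption~\ref{as:G},
\begin{equation}\label{eq:lip}
 |\hat f^{ta}-f^{ta}|^2\le L^2e^2+L^2|\hat w_G-w_G|^2 .
\end{equation}
Integrate against $P^{ta}$ and take expectations. \qed

\smallskip\noindent\textbf{Remark.}
We do not need the pointwise bound in Theorem 1 of \citet{du}, but we recall how
they obtain it from \eqref{eq:lip}. Let $\tilde w_G$ be trained on the labels $V_i$.
Their hypothesis $\norm{\hat w_G-\tilde w_G}_\infty\le\sum_ic_i|W_i-V_i|$ gives
$|\hat w_G-w_G|\le|\tilde w_G-w_G|+L\sum_ic_i|e(X_i^{ta})|$, and one substitutes this
in \eqref{eq:lip}.

\subsection{Proof of Theorem~\ref{thm:ks}}

\begin{lemma}\label{lem:ks}
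Let $(X_i,V_i,D_i)_{i\le n}$ be i.i.d.\ copies of $(X,V,D)$, where $X\sim P$,
$|V|\le B$, and $\E[V\mid X]=w(X)$ for a $(\Lambda,\alpha)$ H\"older function $w$. Put
$\rho=K(0)/K(1/2)$ and $q(x)=P(\ball(x,h/2))$. For $x\in\supp P$,
\begin{align}
 \E\Bigl(\sum_i\omega_i(x)V_i-w(x)\Bigr)^2
 &\le\Lambda^2h^{2\alpha}+\frac{2\rho B^2}{nq(x)},\label{eq:clean}\\
 \E\Bigl(\sum_i\omega_i(x)D_i\Bigr)^2
 &\le\frac{\rho}{q(x)}\,\E\bigl[D^2\one\{|X-x|\le h\}\bigr].\label{eq:pert}
\end{align}
\end{lemma}

\begin{proof}
Let $M$ count the inputs in $\ball(x,h/2)$, and let $M_i$ count those with index
other than $i$. Monotonicity of $K$ and the binomial law of $M_i$ give
\[
 \omega_i\le\frac{\rho\,\one\{|X_i-x|\le h\}}{1+M_i},\qquad
 \E\frac1{1+M}\le\E\frac1{1+M_i}=\int_0^1(1-q+qs)^{n-1}ds\le\frac1{nq}.
\]
Since $(\sum_i\omega_iD_i)^2\le\sum_i\omega_iD_i^2$ and $M_i$ is independent of
$(X_i,D_i)$, we get \eqref{eq:pert}.

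For \eqref{eq:clean}, condition on the inputs. If the weights sum to one, the bias
is at most $\Lambda h^\alpha$ and the variance is at most
$B^2\max_i\omega_i\le2\rho B^2/(1+M)$. Otherwise all weights vanish, $M=0$, and the
squared error is $w(x)^2\le B^2$. Now average over the inputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ks}]
For any probability measure $P$,
\begin{equation}\label{eq:cover}
 \int_{\ball(y,s)}\frac{dP(x)}{P(\ball(x,t))}\le c_d(1+s/t)^d ,
\end{equation}
because that many cubes of diameter $t$ cover $\ball(y,s)$, and each cube
contributes at most $1$.

Take $P=P^{ta}$ and integrate \eqref{eq:clean} and \eqref{eq:pert} against $P^{ta}$.
Use \eqref{eq:cover} on $\ball(0,\triangle_X)$ for the first and on $\ball(X,h)$ for
the second. This gives \eqref{eq:robust} with $\kappa=O(1)$ and
$r=O\bigl(h_{w_G}^{2\alpha_{w_G}}+1/(n_{ta}h_{w_G}^d)\bigr)$. Next take $P=P^{so}$ and
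integrate \eqref{eq:clean} against $P^{ta}$. By \eqref{eq:density},
$\E\norm{\hat f^{so}-f^{so}}_2^2=O\bigl(h_{so}^{2\alpha_{so}}+1/(n_{so}h_{so}^d)\bigr)$.
Insert the bandwidths and apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:krr}}
We write $z\otimes z$ for the operator $v\mapsto\langle z,v\rangle z$, and $\preceq$
for the order of quadratic forms.

\begin{lemma}\label{lem:blocks}
Let $z_1,z_2,\dots$ be i.i.d.\ vectors in a separable Hilbert space, with
$\norm{z_i}^2\le N$ and $\Sigma=\E[z_i\otimes z_i]\preceq I$. Put
$S_i=z_i\otimes z_i+I-\Sigma$. For all integers $m,b\ge1$,
\[
 \Prob\Bigl(\sum_{i=1}^{mb}S_i\not\succeq\frac b8I\Bigr)
 \le4N\Bigl(\frac{4N}b\Bigr)^m .
\]
\end{lemma}

\begin{proof}
Split the indices into $m$ blocks of size $b$, and let $T_j\succeq0$ be the average
of the $S_i$ over block $j$. Let $\Pi_j$ be the spectral projection of $T_j$ for the
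interval $[0,1/2]$. Comparing functions on the spectrum gives
\begin{equation}\label{eq:two}
 \Pi_j\preceq4(T_j-I)^2,\qquad I-\Pi_j\preceq2T_j .
\end{equation}
Put $Q_j=\Pi_j\cdots\Pi_1$, $Q_0=I$ and $\theta=4N/b$.

The operator $T_j-I$ is an average of $b$ independent centered terms
$z_i\otimes z_i-\Sigma$, and $(z_i\otimes z_i)^2\preceq Nz_i\otimes z_i$. So the first
inequality in \eqref{eq:two} gives $\E\Pi_j\preceq\theta\Sigma\preceq\theta I$. Hence
$\E\tr Q_1^*Q_1\le\theta\tr\Sigma\le\theta N$, and by independence, for $j\ge2$,
\[
 \E\tr Q_j^*Q_j=\E\tr Q_{j-1}^*\Pi_jQ_{j-1}\le\theta\,\E\tr Q_{j-1}^*Q_{j-1}.
\]
By Markov's inequality, $\norm{Q_m}_{op}\le1/2$ except with probability at most
$4N\theta^m$.

For every vector $v$, the two terms of $v-Q_jv=(I-\Pi_j)v+\Pi_j(v-Q_{j-1}v)$ are
orthogonal. Thus $\norm{v-Q_jv}^2\le\norm{(I-\Pi_j)v}^2+\norm{v-Q_{j-1}v}^2$. When
$\norm{Q_m}_{op}\le1/2$, this and the second inequality in \eqref{eq:two} give
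\[
 \frac14\norm v^2\le\norm{v-Q_mv}^2\le\sum_{j=1}^m\norm{(I-\Pi_j)v}^2
 \le\frac2b\sum_{i=1}^{mb}\langle v,S_iv\rangle .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:krr}
Assume \eqref{eq:interp}. Let $\beta>0$, $\lambda\asymp n^{-1/(\beta+p)}$ and
$A_w(\lambda)\le c\lambda^\beta$. The KRR estimate $\hat g$ from a perturbed sample for
$w$ of size $n$ satisfies $\E\norm{\hat g-w}_2^2=O(\lambda^\beta+\E D^2)$.
\end{lemma}

\begin{proof}
\emph{The error identity.}
Give $\cH$ the equivalent Hilbert norm
$\norm g^2=\norm g_2^2+\lambda\norm g_\cH^2$. Inner products and operators below refer
to this norm. Let $z_x$ represent evaluation at $x$, so that
$g(x)=\langle g,z_x\rangle$. By \eqref{eq:interp}, $|g(x)|\le C\lambda^{-p/2}\norm g$,
that is,\footnote{If $\norm\cdot_\infty$ denotes the essential supremum, apply
\eqref{eq:interp} to a countable dense subset of $\cH$ and discard one null set of
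points $x$.}
\[
 \norm{z_x}^2\le N:=C^2\lambda^{-p}.\qquad\text{Note that } N/n\asymp\lambda^\beta .
\]
Put $z_i=z_{X_i}$, define $\Sigma$ and $S_i$ as in Lemma~\ref{lem:blocks}, and let
$\hat S=\frac1n\sum_iS_i$. Since $\langle g,(I-\Sigma)g\rangle=\lambda\norm g_\cH^2$,
\[
 \hat S\succeq I-\Sigma\succeq\varepsilon I,\qquad\varepsilon=\lambda/(k+\lambda).
\]
Up to a term free of $g$, the KRR objective is
$\langle g,\hat Sg\rangle-2\langle g,\frac1n\sum_iW_iz_i\rangle$. Hence
$\hat S\hat g=\frac1n\sum_iW_iz_i$. As $\E\hat S=I$, the expected objective
$J(g)=\E(W-g(X))^2+\lambda\norm g_\cH^2$ is minimized by $g_\lambda=\E[Wz_X]$. Therefore
\begin{equation}\label{eq:identity}
 \hat g-g_\lambda=\hat S^{-1}\bar\xi,\qquad\bar\xi=\frac1n\sum_i\xi_i,\qquad
 \xi_i=W_iz_i-S_ig_\lambda .
\end{equation}
Each $\xi_i$ is centered and differs from $(W_i-g_\lambda(X_i))z_i$ by a constant
vector. So
\[
 \sigma^2:=\E\norm{\xi_i}^2\le NJ(g_\lambda)\le NJ(0)=N\,\E W^2,
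 \qquad \E\norm{\bar\xi}^2=\sigma^2/n .
\]

\emph{The random error.}
We claim that $\E\norm{\hat g-g_\lambda}^2=O(\sigma^2/n)$. Fix
$m=1+\lceil4/\beta\rceil$. If $n\le m$, then $\varepsilon^{-1}=O(1)$ and the claim
follows from \eqref{eq:identity}. Otherwise let $b=\lfloor(n-1)/m\rfloor\asymp n$, and
let $F$ be the event that $\hat S\not\succeq\frac b{8n}I$. All the $S_l$ are positive,
so Lemma~\ref{lem:blocks}, applied to $mb$ observations other than the $i$th, gives
\[
 \Prob(F\mid X_i,W_i)\le\eta:=4N(4N/b)^m=O(\lambda^{m\beta-p}).
\]
Off $F$, use $\norm{\hat S^{-1}}_{op}\le8n/b$ in \eqref{eq:identity}. On $F$, use
$\norm{\hat S^{-1}}_{op}\le1/\varepsilon$ and
$\norm{\bar\xi}^2\le\frac1n\sum_i\norm{\xi_i}^2$. This yields
\[
 \E\norm{\hat g-g_\lambda}^2\le
 \Bigl(\frac{8n}b\Bigr)^2\frac{\sigma^2}n+\frac{\eta\,\sigma^2}{\varepsilon^2}.
\]
By the choice of $m$, we have
$\eta/\varepsilon^2=O(\lambda^{m\beta-p-2})=O(\lambda^{\beta+p})=O(1/n)$, which proves the
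claim. Since $\E W^2\le2B^2+2\E D^2$, we obtain
$\E\norm{\hat g-g_\lambda}_2^2=O(\lambda^\beta+\E D^2)$.

\emph{The bias.}
Let $u(x)=\E[W\mid X=x]$. Then $\norm{u-w}_2^2\le\E D^2$ by Jensen's inequality. Also,
$J(g)$ differs from $\norm{g-u}_2^2+\lambda\norm g_\cH^2$ by a constant, so
\[
 \norm{g_\lambda-u}_2^2\le A_u(\lambda)\le2A_w(\lambda)+2\norm{u-w}_2^2
 \le2c\lambda^\beta+2\E D^2 .
\]
The lemma follows from $\hat g-w=(\hat g-g_\lambda)+(g_\lambda-u)+(u-w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Lemma~\ref{lem:krr} with $w=w_G$ gives \eqref{eq:robust} with $\kappa=O(1)$ and
$r=O(\lambda_{w_G}^{\beta_{w_G}})$. Since $P^{so}=P^{ta}$, the same lemma with $w=f^{so}$
and $D=0$ gives $\E\norm{\hat f^{so}-f^{so}}_2^2=O(\lambda_{so}^{\beta_{so}})$. Apply
Theorem~\ref{thm:general}.
\end{proof}

\section{The Density Condition for Kernel Smoothing}\label{sec:density}

This example is not used in the proofs. It shows that \eqref{eq:density} cannot be
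replaced by lower bounds on the Lebesgue densities over an arbitrary common
support.

Let $d=1$ and $I_j=[4^{-j},\,4^{-j}+4^{-j^2}]$ for $j\ge2$. Let $P^{so}$ be uniform on
$\bigcup_jI_j$, and let $P^{ta}$ spread mass proportional to $j^{-2}$ uniformly over
$I_j$. The supports agree, and both densities are bounded below there. Take
noiseless labels, $f^{so}(x)=f^{ta}(x)=|x|^{1/4}$, offset transfer, and
$K=\one_{[0,1]}$. Then $w_G=0$, and we may use $\alpha_{so}=1/4$ and
$\alpha_{w_G}=1/2$.

Put $h=2\cdot4^{-j}$, $n_{ta}=h^{-2}$ and $n_{so}=h^{-3}$. The prescribed bandwidths are
$h_{w_G}=h$ and $h_{so}=h^2$, and the rate in Theorem~\ref{thm:ks} is $O(h)$. For every
$x\in I_j\cup I_{j+1}$, the window $\ball(x,h)$ contains $U=\bigcup_{l\ge j}I_l$ and
meets no other interval. So $\hat w_G$ is constant on $I_j\cup I_{j+1}$. Moreover
$n_{so}P^{so}(U)=O(4^{3j-j^2})\to0$. Hence, with probability tending to one, no source
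input lies in $U$, and $\hat f^{so}$ vanishes on $I_j\cup I_{j+1}$. In that case
$\hat f^{ta}$ is constant on these two intervals, whereas the values of $f^{ta}$ on
them are separated by a gap of order $h^{1/4}$. The expected excess risk is
therefore at least a constant times $j^{-2}h^{1/2}$, which is not $O(h)$.

\end{document}
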